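# F-TACO: The Price of Pseudo-Rewards in Dose Leveling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the leveling problem of Demirel, Celik and Tekin, a learner chooses doses that keep an unknown response near a target $T$. Those authors argue, and observe in simulations, that maximizing a pseudo-reward such as $-|y-T|$ is a poor way to do this. We determine the loss for all such algorithms at once. In the worst case over kernels with information gain $O(n^\alpha)$, the minimax regret is $\Theta(N^{(3+\alpha)/4})$ for learners that see only $|y-T|$, against $\Theta(N^{(1+3\alpha)/(2+2\alpha)})$ for learners that see $y$. For kernels of rank $m$, the first rate becomes $\widetilde\Theta(m^{1/2}N^{3/4})$, where existing methods give $m^{3/4}N^{3/4}$. For Matérn-$\nu$ kernels and one context it is $\widetilde\Theta(N^{(3\nu+1)/(4\nu+1)})$, even for monotone responses. The upper bounds come from a deterministic algorithm, F-TACO, whose analysis rests on an elliptical potential lemma modulo one.

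## 1 Introduction

Insulin, electrolytes and blood pressure drugs are dosed to bring a measurement to a prescribed value. Demirel, Celik and Tekin [1] call this task *leveling*. Their acquisition rule TACO has regret $\widetilde O(\gamma_N\sqrt N)$, where $\gamma_N$ is the maximum information gain, and their algorithm ESCADA adds a safety mechanism.

Their case for a new acquisition rule rests on rejecting an obvious alternative: score each outcome by its distance from the target and maximize the score. They test GP-UCB [2] with three such pseudo-rewards and find each inferior to TACO. This leaves open whether a better pseudo-reward or a better optimizer could match or improve their guarantees. We show that in general none can, and we find the best rates that such methods can reach.

**Related work and background.** Lower bounds for kernel bandits were proved for standard kernels by Scarlett et al. [3] and for general kernels by Ma and Scarlett [4]. Whitehouse et al. [5] improved the analysis of GP-UCB by increasing its regularization. In these works the learner observes the noisy function value. A pseudo-reward hides the sign of the deviation. The resulting $n^{-1/4}$ rate for estimating a single mean is familiar from mixture models [6], so our main question is how the loss depends on the complexity of the response.

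The closest problem is bandit phase retrieval. There, Lattimore and Hao [7] and Huang et al. [8] obtain regret $\widetilde O(m\sqrt N)$ for *maximizing* $\langle\theta,x\rangle^2$ over the *unit ball* of $\mathbb R^m$. Leveling asks for a zero, and the action set is an arbitrary curve of features that changes with the context. For general action sets, the best bound we know is $\widetilde O(m^{3/2}\sqrt N)$, from the eluder dimension [9] or low-rank bandits [10]. By Cauchy–Schwarz, this gives leveling regret $\widetilde O(m^{3/4}N^{3/4})$.

Our main contribution is the optimal dependence on the kernel. We define sign-blind learners in §2 and give F-TACO in §3. In §4 we bound its regret by $O(N^{3/4}\gamma_{\lceil\sqrt N\rceil}^{1/2})$ at fixed confidence, for every kernel and adaptive contexts, and give matching lower bounds. We also show that ESCADA's safety and regret guarantees cannot both hold for a sign-blind learner. Appendix A compares the rates, and Appendix B contains the proofs.

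## 2 Problem statement

Let $\mathcal Z$ be a compact context set, $\mathcal D=[0,1]$ the dose set, and $\mathcal X=\mathcal Z\times\mathcal D$. In round $n$, a context $z_n$ is chosen, possibly as a function of the past. The learner picks a dose $d_n$. With $x_n=(z_n,d_n)$, the outcome is $y_n=f(x_n)+\sigma\xi_n$, where the $\xi_n$ are independent standard Gaussians. For a target $T>0$, the regret is
$$R_N=\sum_{n=1}^N|f(x_n)-T|.$$
A dose is safe if its response lies in $[T_{\min},T_{\max}]$, where $T_{\min}<T<T_{\max}$.

**Regularity assumptions.** The kernel $k$ is continuous, with $k(x,x)\le1$. Following [1], call $f$ *admissible* if its RKHS norm satisfies $\|f\|_k\le B$ and every context has a *target dose*, that is, a solution of $f(z,d)=T$. Then $|f-T|\le\Delta:=B+T$. We use the information gain
$$\gamma_n=\max_{x_1,\dots,x_n}\tfrac12\log\det\big(I+B^2\sigma^{-2}[k(x_i,x_j)]_{i,j}\big),$$
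with repetitions allowed. It agrees with that of [1] up to factors depending on $B$. Asymptotic notation treats $B,\sigma,T$ as fixed.

**Comparison with GP-UCB.** The three pseudo-rewards tested in [1] are strictly decreasing functions of $u_n=|y_n-T|$. Each therefore carries exactly the information in $u_n$.

**Definition 1 (Sign-blind learner).** A learner is *sign-blind* if $d_n$ depends only on $z_1,\dots,z_n$, its earlier doses, $u_1,\dots,u_{n-1}$, and private randomness. It may know $k,B,\sigma,T$ and $N$.

Let $\mathcal R_N^{\rm blind}(k)$ be the minimax expected regret of sign-blind learners, over admissible responses and context strategies. Let $\mathcal R_N^{\rm full}(k)$ be the same quantity for learners that see $y_n$. As in Theorem 2 of [1], these quantities impose no safety constraint. We return to safety in Theorem 4.

## 3 F-TACO algorithm

We describe Folded TACO in *normalized units*: divide $f,y,T$ by $\sigma$ and replace $k$ by $B^2k/\sigma^2$. Then the noise has variance one, $\|f\|\le1$, and $\gamma_n$ is unchanged. Write $\phi(x)=k(x,\cdot)$.

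If $\varphi$ is the standard Gaussian density, the density of $|a+\xi|$ is
$$p_a(u)=2\varphi(u)e^{-a^2/2}\cosh(au),\qquad u\ge0.$$
Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Given $N$ and $\delta\in(0,1)$, set
$$\Gamma=\max\{1,\gamma_{\lceil\sqrt N\rceil}\},\qquad \beta=6\cdot10^6\,\Gamma+6\log(2/\delta).$$
We have not optimized the numerical constants.

Let $\Pi$ be the centered Gaussian process with covariance $k/(4\Gamma)$. Its predictive density for $u_j$ is
$$q_j(u)=\frac{\mathbb E_{h\sim\Pi}\big[p_{h(x_j)-T}(u)\prod_{i<j}p_{h(x_i)-T}(u_i)\big]}{\mathbb E_{h\sim\Pi}\prod_{i<j}p_{h(x_i)-T}(u_i)}.$$

> **Algorithm 1 (F-TACO).** For $n=1,\dots,N$:
>
> 1. Form $\mathcal F_n=\{h:\|h\|\le1,\ \sum_{j<n}H^2(p_{h(x_j)-T},q_j)\le\beta\}$.
> 2. Observe $z_n$ and form $\mathcal C_n=\{d: h(z_n,d)=T\text{ for some }h\in\mathcal F_n\}$.
> 3. If $\mathcal C_n$ is empty, stop. Otherwise recommend its smallest element and observe $u_n$.

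The set $\mathcal F_n$ is compact in the uniform norm, so $\mathcal C_n$ is compact.

**Acquisition strategy.** Like TACO, the algorithm recommends a dose that could still be exactly on target. Its confidence set follows the online-to-confidence-set method of [11].

The usual analysis of such a rule counts how often a plausible function can agree with the past and disagree at the next point. With absolute values, this can happen quadratically often in the dimension. Take $T=0$, $f(x)=\langle\mathbf 1,x\rangle$ on $\mathbb R^m$, and the points $x_{ij}=e_i+e_j-e_m$ for $i<j<m$. Then $f=1$ at every such point. Negating coefficients $i$ and $j$ gives the value $-3$ at $x_{ij}$ and $\pm1$ at all the others. There are thus $\binom{m-1}{2}$ independent ways to disagree.

The disagreements that matter for leveling are more special. A function that makes a dose look on target replaces $\pm1$ by $0$, which changes the *parity* of the value. We show that the number of such changes is only linear in the information gain.

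## 4 Theoretical analyses

We begin with two elementary lemmas, in normalized units. Write $\|t\|_{\mathbb Z}$ for the distance from $t$ to the nearest integer, and $\bar a=\min\{a,1\}$.

**Lemma 1 (Greedy design; see [2]).** If $\gamma_n\le G\le n/2$, there are points $x'_1,\dots,x'_n$ such that $V=I+\sum_i\phi(x_i')\otimes\phi(x_i')$ satisfies $\log\det V\le2G$ and $\langle\phi(x),V^{-1}\phi(x)\rangle\le4G/n$ for all $x$.

**Lemma 2.**

(a) If $|a|,|b|\le1$, then $\mathrm{KL}(p_a\|p_b)\le2(a^2-b^2)^2$.

(b) If $a>0$ and $b\in\mathbb R$, then $H(p_a,p_b)\ge\dfrac{\bar a^2}{7}\Big\|\dfrac{a-b}{2a}\Big\|_{\mathbb Z}$.

The next lemma is the main tool. Its hypothesis allows each inner product with an earlier vector to be near any integer.

**Lemma 3 (Potential lemma modulo one).** Let $v_1,\dots,v_r$ and $\psi_1,\dots,\psi_r$ lie in a real Hilbert space. Suppose that for every $i$,
$$\|\psi_i\|\le2,\qquad\sum_{j<i}\|\langle\psi_i,v_j\rangle\|_{\mathbb Z}^2\le\tfrac1{32},\qquad\|\langle\psi_i,v_i\rangle\|_{\mathbb Z}=\tfrac12 .$$
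Then $r\le3\log\det\big(I+128\sum_jv_j\otimes v_j\big)$.

We state the theorems in the original units.

**Theorem 1.** Let $\|f\|_k\le B$ and $\Gamma\le\sqrt N/2$, and put $A=4\cdot10^4\,\Gamma\beta$. For any context strategy, with probability at least $1-\delta$, F-TACO does not stop at a context that has a target dose, and its regret over the rounds played is at most
$$\tfrac43\,\sigma A^{1/4}N^{3/4}+\Delta A.$$

If $\Gamma>\sqrt N/2$, this bound exceeds $\Delta N$ and holds for every learner. For fixed $\delta$, the bound is sublinear whenever $\gamma_n=o(n)$. The next theorem shows that both the power of the information gain and its evaluation at $\sqrt N$ are optimal.

**Theorem 2.** Let $0<\alpha<1$ and $B\ge2(T+\sigma)$.

(i) Every kernel with $\gamma_n=O(n^\alpha)$ satisfies
$$\mathcal R_N^{\rm blind}(k)=O\big(N^{(3+\alpha)/4}\big),\qquad\mathcal R_N^{\rm full}(k)=O\big(N^{(1+3\alpha)/(2+2\alpha)}\big).$$

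(ii) There is a single-context kernel with $\gamma_n=O(n^\alpha)$ for which both bounds are attained up to constant factors, for all large $N$.

(iii) For every $m$, there is a single-context kernel of rank $m+1$ with $\mathcal R_N^{\rm blind}(k)\ge\frac18\sigma\sqrt m\,N^{3/4}$ for all $N\ge m^2$.

For rank $m+1$ we have $\Gamma=O(m\log N)$, so Theorem 1 matches (iii) up to logarithms.

The full-feedback rate is a benchmark assembled from known ingredients, namely the regularization of [5] and the hypercube construction of linear bandits [12]. It shows that the exponent $\frac12+\alpha$ in Theorem 2 of [1] can be lowered to $\frac12+\frac{\alpha}{1+\alpha}$ and, for general kernels, no further.

Reaching average regret $\varepsilon$ therefore takes order $\varepsilon^{-(2+2\alpha)/(1-\alpha)}$ rounds with signs and $\varepsilon^{-4/(1-\alpha)}$ without them. **For every $\alpha$, pseudo-rewards multiply the worst-case number of rounds by exactly $\Theta(\varepsilon^{-2})$.**

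In [1], the difficulty is attributed to the pseudo-reward being less regular than $f$. The hard instances of Theorem 2 satisfy $f\ge T$, so $|f-T|$ is as regular as $f$. On these instances the loss comes entirely from folding the noisy observation.

We next consider the Matérn-$\nu$ kernel, whose spectral density is comparable to $(1+\omega^2)^{-\nu-1/2}$. Its RKHS on $[0,1]$ contains every smooth function.

**Theorem 3.** For one context, a Matérn-$\nu$ kernel with $\nu>0$, and $B>T\|1\|_k$, there are $c,C>0$ such that for all large $N$,
$$c\,N^{\frac{3\nu+1}{4\nu+1}}\le\mathcal R_N^{\rm blind}(k)\le C\,N^{\frac{3\nu+1}{4\nu+1}}\sqrt{\log N}.$$
The lower bound holds even if the learner knows that $f$ is nonincreasing and that every dose is safe.

Here $\gamma_N=\Theta(N^{1/(2\nu+1)})$; see [4, Table 1]. Thus no sign-blind learner matches the guarantee of [1] once $\nu>(1+\sqrt2)/2$. For $\nu=5/2$, the exponents are $17/22$ and $2/3$.

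Finally, [1] remarks that a reward-based method needs a second model when the target is off center. The next theorem shows that this second model must use the signs. Its condition holds for the glucose values $70$, $112.5$ and $180$ used in [1].

**Theorem 4.** Consider one context and a Matérn kernel, and suppose $2T-T_{\min}<T_{\max}$. For all sufficiently large $B$, there are an admissible $f$, safe at every dose, and $c>0$ with the following property. Suppose a sign-blind learner recommends only safe doses with probability at least $1-\delta$, on every admissible response for which dose $0$ is safe. Then on $f$ it has $R_N\ge cN$ with probability at least $1-2\delta$.

This $f$ has a safe path from $0$ to its target dose, so Theorem 3 of [1] gives ESCADA a sublinear bound on it when $\nu>1/2$.

## 5 Concluding remarks

We determined the minimax cost of leveling through a pseudo-reward, up to constants in the worst case over kernels with polynomial information gain. The lost sign costs a factor $\varepsilon^{-2}$ in the number of rounds and no additional power of the dimension.

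F-TACO establishes the statistical limit, and we do not claim that it is computationally efficient. A factor $\sqrt{\log N}$ remains in Theorem 3. Asymmetric pseudo-rewards can reveal information about the sign and are not covered by our lower bounds.

## Appendix A: Related work

| Sign-blind setting | From earlier methods | This paper |
|---|---|---|
| Rank $m$, $N\ge m^2$, worst kernel | $\widetilde O(m^{3/4}N^{3/4})$ [9, 10] | $\widetilde\Theta(m^{1/2}N^{3/4})$ |
| $\gamma_n=O(n^\alpha)$, worst kernel | No sharp rate known to us | $\Theta(N^{(3+\alpha)/4})$ |
| Matérn-$\nu$, one context | $\widetilde O(N^{(3\nu+2)/(4\nu+2)})$ [13] | $\widetilde\Theta(N^{(3\nu+1)/(4\nu+1)})$ |

The middle column applies the cited bounds to $(f-T)^2$ and then uses Cauchy–Schwarz, setting aside differences in their technical assumptions.

Several steps below adapt existing ideas. The shift inequality in Lemma 3 is of a kind familiar for Gaussians on lattices [14]. Lemma 4 combines the variational argument of [15] with the passage from log loss to Hellinger distance used in [16]. The bucket argument in Lemma 5 is from [9]. Theorem 3 uses a needle construction as in [3] and a partition as in [17]. To our knowledge, Lemma 3, its use for absolute-value feedback, and the resulting sign-blind rates are new.

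## Appendix B: Proofs

Sections B.1 and B.2 use normalized units.

### B.1 Auxiliary results

**Proof of Lemma 1.** Choose each point to maximize the current posterior variance. Variances decrease with observations, so each chosen variance is at least the final maximum $s$. The determinant update formula gives $n\log(1+s)\le\log\det V\le2G$. Since $2G/n\le1$, we get $s\le e^{2G/n}-1\le4G/n$. ∎

**Proof of Lemma 2.** (a) A Gaussian integral gives $\int p_ap_b/p_0=\cosh(ab)$. Also, $p_b\ge e^{-1/2}p_0$. Bounding KL by the chi-squared divergence,
$$\mathrm{KL}(p_a\|p_b)\le e^{1/2}\int\frac{(p_a-p_b)^2}{p_0}=e^{1/2}\sum_{l\ge1}\frac{(a^{2l}-b^{2l})^2}{(2l)!}.$$
Now use $|a^{2l}-b^{2l}|\le l|a^2-b^2|$ and $\sum_l l^2/(2l)!=e/4$.

(b) Both sides are even in $b$, so assume $b\ge0$. Let $c=\max\{a,1\}$ and $F(t)=\int_0^cp_t$. For $t\ge0$,
$$-F'(t)=\varphi(c-t)(1-e^{-2ct})\ge0.$$
If $|t-a|\le\bar a/2$, then $|c-t|\le1$ and $2ct\ge\bar a$. Hence $-F'(t)\ge\varphi(1)(1-e^{-1})\bar a\ge\bar a/7$ there. Since $H$ dominates total variation,
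$$H(p_a,p_b)\ge|F(a)-F(b)|\ge\frac{\bar a}7\min\Big\{|a-b|,\frac{\bar a}2\Big\}\ge\frac{\bar a^2}7\min\Big\{\frac{|a-b|}{2a},\frac12\Big\}.$$
The last minimum is at least $\|(a-b)/(2a)\|_{\mathbb Z}$. ∎

**Proof of Lemma 3.** Work in the finite-dimensional span of the given vectors. Define
$$Q_i(\psi)=\tfrac18\|\psi\|^2+16\sum_{j\le i}\|\langle\psi,v_j\rangle\|_{\mathbb Z}^2,\qquad Z_i=\int e^{-Q_i(\psi)}\,d\psi.$$
Since $\|t\|_{\mathbb Z}\le|t|$, comparison with a Gaussian integral gives
$$Z_r\ge Z_0\det\Big(I+128\sum_jv_j\otimes v_j\Big)^{-1/2}.\tag{1}$$

Replacing $s$ and $t$ by their residues in $[-\frac12,\frac12]$ shows that
$$\|s+t\|_{\mathbb Z}^2+\|s-t\|_{\mathbb Z}^2\le2\|s\|_{\mathbb Z}^2+2\|t\|_{\mathbb Z}^2.$$
Thus $Q_{i-1}(\psi+\psi_i)+Q_{i-1}(\psi-\psi_i)\le2Q_{i-1}(\psi)+2Q_{i-1}(\psi_i)$. The hypotheses give $Q_{i-1}(\psi_i)\le1$. With $w=e^{-Q_{i-1}}$, the arithmetic–geometric mean inequality yields
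$$w(\psi+\psi_i)+w(\psi-\psi_i)\ge2e^{-1}w(\psi).\tag{2}$$

Let $U=\{\psi:\|\langle\psi,v_i\rangle\|_{\mathbb Z}<\frac14\}$. Both $U+\psi_i$ and $U-\psi_i$ lie in $U^c$. Integrating (2) over $U$ gives $\int_{U^c}w\ge e^{-1}\int_Uw$, so $\int_{U^c}w\ge Z_{i-1}/(1+e)$.

We have $Q_i\ge Q_{i-1}$ everywhere and $Q_i\ge Q_{i-1}+1$ on $U^c$. Therefore
$$Z_i\le\Big(1-\frac{1-e^{-1}}{1+e}\Big)Z_{i-1}\le e^{-1/6}Z_{i-1}.$$
Iterating and comparing with (1) proves the lemma. ∎

The next two lemmas assume the hypotheses of Theorem 1. Put $a_j=|f(x_j)-T|$, so that $u_j$ has conditional density $p_{a_j}$.

**Lemma 4.** With probability at least $1-\delta$, for every round $n$ that is played,
$$\sum_{j\le n}H^2(p_{a_j},q_j)\le9\Gamma+3\log(2/\delta)+\frac6{\sqrt N}\sum_{j\le n}\bar a_j^2.$$

*Proof.* Write $H_j=H(p_{a_j},q_j)$. Given the past and $x_j$, the mean of $\sqrt{q_j(u_j)/p_{a_j}(u_j)}$ is $1-H_j^2/2\le e^{-H_j^2/2}$. By Ville's inequality for nonnegative supermartingales, with probability at least $1-\delta/2$, for all $n$,
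$$\sum_{j\le n}H_j^2\le\sum_{j\le n}\log\frac{p_{a_j}(u_j)}{q_j(u_j)}+2\log(2/\delta).\tag{3}$$

Take $V$ from Lemma 1, with $\lceil\sqrt N\rceil$ points and $G=\Gamma$. These points are used only in the analysis. Fix a realized history, and let $W$ be the span of $f$, the design features and $\phi(x_1),\dots,\phi(x_n)$. The operator $V$ preserves $W$.

Under $\Pi$, the values $h(x_j)$ have the same joint law as under $h\sim\mathcal N(0,I/(4\Gamma))$ on $W$. The divergence of $\mathcal N(f,V^{-1}/(4\Gamma))$ from this Gaussian is
$$\tfrac12\big(\operatorname{tr}_W(V^{-1}-I)+4\Gamma\|f\|^2+\log\det V\big)\le3\Gamma.$$
Since $\prod_{j\le n}q_j(u_j)=\mathbb E_\Pi\prod_{j\le n}p_{h(x_j)-T}(u_j)$, a change of measure and Jensen's inequality give
$$\sum_{j\le n}\log\frac{p_{a_j}(u_j)}{q_j(u_j)}\le3\Gamma+\sum_{j\le n}\ell_j,\qquad\ell_j=\mathbb E_{\zeta\sim\mathcal N(0,s_j)}\log\frac{p_{a_j}(u_j)}{p_{a_j+\zeta}(u_j)}.\tag{4}$$
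Here $s_j=\langle\phi(x_j),V^{-1}\phi(x_j)\rangle/(4\Gamma)\le N^{-1/2}$ depends only on $x_j$.

Dropping the index,
$$\ell=\tfrac s2-\mathbb E_\zeta\big[\log\cosh((a+\zeta)u)-\log\cosh(au)\big].$$
The functions $\log\cosh t$, $\ t^2/2-\log\cosh t$ and $\log\cosh t-t^2/2+t^4/12$ are convex. Jensen's inequality for each gives
$$\ell\le\tfrac s2,\qquad\tfrac s2(1-u^2)\le\ell\le\tfrac s2(1-u^2)+u^4\Big(\frac{a^2s}2+\frac{s^2}4\Big).$$

If $a>1$, then $\mathbb Ee^\ell\le e^{s/2}$. If $a\le1$, then $\mathbb Eu^2\ge1$ and $\mathbb Eu^4\le10$, so
$$\mathbb E\ell\le5a^2s+\tfrac52s^2,\qquad\mathbb E\ell^2\le\tfrac{s^2}4\,\mathbb E(1+u^4)\le\tfrac{11}4s^2.$$
Since $e^\ell\le1+\ell+\ell^2$ for $\ell\le1$, in both cases $\mathbb Ee^\ell\le\exp(6\bar a^2s+6s^2)$.

A second use of Ville's inequality shows that, with probability at least $1-\delta/2$, for all $n\le N$,
$$\sum_{j\le n}\ell_j\le6+\frac6{\sqrt N}\sum_{j\le n}\bar a_j^2+\log(2/\delta).$$
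Combine this with (3), (4) and $\Gamma\ge1$. ∎

**Lemma 5.** Suppose rounds $1,\dots,n$ are played and $f\in\mathcal F_i$ for all $i\le n$. Then for $0<t\le1$, the set $J=\{j\le n:a_j\ge t\}$ has at most $At^{-4}$ elements.

*Proof.* If $t^2<231\Gamma/\sqrt N$, then $N<231^2\Gamma^2t^{-4}\le At^{-4}$, and there is nothing to prove. Assume $t^2\ge231\Gamma/\sqrt N$.

For $i\in J$, choose $h_i\in\mathcal F_i$ with $h_i(x_i)=T$, and set
$$\psi_i=f-h_i,\qquad v_i=\phi(x_i)/(2a_i).$$
Then $\|\psi_i\|\le2$ and $\langle\psi_i,v_i\rangle=\pm\frac12$. For $j\in J$, writing $b_{ij}=h_i(x_j)-T$, we have
$$\langle\psi_i,v_j\rangle=\frac{\pm a_j-b_{ij}}{2a_j}\equiv\frac{a_j-b_{ij}}{2a_j}\pmod 1.$$
Both $f$ and $h_i$ belong to $\mathcal F_i$, so $\sum_{j<i}H^2(p_{a_j},p_{b_{ij}})\le4\beta$ by the triangle inequality. Lemma 2(b) gives
$$\sum_{j\in J,\ j<i}\|\langle\psi_i,v_j\rangle\|_{\mathbb Z}^2\le196\,\beta t^{-4}.\tag{5}$$

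Create $L=\lceil6272\,\beta t^{-4}\rceil$ empty buckets and process $J$ in increasing order. Place each $i$ in a bucket whose current members contribute at most $1/32$ to (5). Such a bucket exists by averaging.

Lemma 3 applies to the first $r$ members of any bucket. Since $a_j\ge t$, it gives
$$r\le3\log\det\Big(I+32t^{-2}\sum_j\phi(x_j)\otimes\phi(x_j)\Big)\le6\,\gamma_{r\lceil32/t^2\rceil},$$
where the sum runs over those members, and the last step repeats each point $\lceil32/t^2\rceil$ times.

For $r=\lfloor6\Gamma\rfloor+1\le7\Gamma$, we have $r\lceil32/t^2\rceil\le231\Gamma/t^2\le\sqrt N$. The display would then give $r\le6\Gamma$, a contradiction. So each bucket has at most $6\Gamma$ members, and $|J|\le6\Gamma L\le At^{-4}$. ∎

### B.2 Proof of Theorem 1

Work on the event of Lemma 4. We show by induction that $f$ remains in the confidence set. Clearly $f\in\mathcal F_1$. Suppose that $f\in\mathcal F_i$ for all $i\le n$ and that round $n$ is played. By Lemma 5,
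$$\sum_{j\le n}\bar a_j^2=\int_0^1\#\{j\le n:a_j^2\ge s\}\,ds\le\int_0^\infty\min\{N,As^{-2}\}\,ds=2\sqrt{NA}.$$
Lemma 4 now gives
$$\sum_{j\le n}H^2(p_{a_j},q_j)\le9\Gamma+3\log(2/\delta)+2400\sqrt{\Gamma\beta}\le\beta,$$
where we used $2400\sqrt{\Gamma\beta}\le\beta/2+2.88\cdot10^6\,\Gamma$. Hence $f\in\mathcal F_{n+1}$.

In particular, $\mathcal C_n$ contains every target dose of $z_n$, which proves the claim about stopping.

For the regret, apply Lemma 5 at the last round played, and use its bound at $t=1$ for all $t>1$:
$$\sum_ja_j=\int_0^{\Delta/\sigma}\#\{j:a_j\ge t\}\,dt\le\int_0^\infty\min\{N,At^{-4}\}\,dt+\frac\Delta\sigma A=\tfrac43A^{1/4}N^{3/4}+\frac\Delta\sigma A.$$
Multiplying by $\sigma$ restores the original units. ∎

### B.3 Proof of Theorem 2

**Upper bounds.** For sign-blind learners, use Theorem 1 with $\delta=1/N$, dosing arbitrarily after a stop. Both $\Gamma$ and $\beta$ are $O(N^{\alpha/2})$. The expected regret is therefore $O(N^{(3+\alpha)/4}+N^\alpha)$, and the first term dominates.

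For full feedback, use normalized units. Let
$$\lambda=N^{\alpha/(1+\alpha)},\qquad V_n=\lambda I+\sum_{j\le n}\phi(x_j)\otimes\phi(x_j),\qquad\mu_n=V_n^{-1}\sum_{j\le n}y_j\phi(x_j).$$
The self-normalized confidence bound [18, 5] states that, for predictable points, standard Gaussian noise and $\|f\|\le1$, with probability at least $1-\delta$, for all $n$ and $x$,
$$|\mu_n(x)-f(x)|\le\Big(\sqrt\lambda+\sqrt{\log\det(V_n/\lambda)+2\log(1/\delta)}\Big)\|\phi(x)\|_{V_n^{-1}}.$$
Take $V$ from Lemma 1 with $n_1=\lceil N/\lambda\rceil$ points and $G=\gamma_{n_1}=O(\lambda)$, which is allowed for large $N$. Monotonicity and concavity of $\log\det$ give
$$\log\det(V_N/\lambda)\le\log\det V+\lambda^{-1}\sum_{j\le N}\langle\phi(x_j),V^{-1}\phi(x_j)\rangle\le6G.$$

Set $\delta=1/N$ and, as in TACO, recommend a dose whose confidence interval contains $T$. On the confidence event, such a dose exists and has regret $O(\sqrt\lambda)\|\phi(x_n)\|_{V_{n-1}^{-1}}$. Once $\lambda\ge\max_xk(x,x)$, the determinant update formula gives
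$$\sum_n\|\phi(x_n)\|^2_{V_{n-1}^{-1}}\le2\log\det(V_N/\lambda)=O(\lambda).$$
By Cauchy–Schwarz, the expected regret is $O(\lambda\sqrt N)$, as claimed.

**The kernel for (ii).** Return to the original units. For $j\ge1$, put $m_j=2^j$ and $w_j=m_j^{1-1/\alpha}$. Let $\chi^{(j)}:[0,1]\to[-1,1]^{m_j}$ be a continuous curve that visits every vertex of the cube and vanishes outside $(2^{-j},2^{1-j})$. Define
$$k(d,d')=\frac12+\sum_{j\ge1}\frac{w_j}{2m_j}\langle\chi^{(j)}(d),\chi^{(j)}(d')\rangle.$$
The series converges uniformly, so $k$ is continuous, and $k(d,d)\le1$.

On $n$ points, the $j$th summand has a Gram matrix of rank at most $m_j$ and trace at most $nw_j$. Put $\kappa=B^2/\sigma^2$. Subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices gives
$$2\gamma_n\le\log(1+\kappa n)+\sum_jm_j\log\big(1+\kappa n\,m_j^{-1/\alpha}\big)=O(n^\alpha).$$
For the last step, split the sum at $m_j=n^\alpha$. The term $l$ places below the split is $O((1+l)2^{-l}n^\alpha)$. The terms above it total at most $\kappa n\sum_{m_j>n^\alpha}m_j^{1-1/\alpha}=O(n^\alpha)$.

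**The hard responses.** Fix one block and drop its index. For $\theta\in\{\pm1\}^m$, $\varepsilon\le\frac12$ and $\varepsilon^2\le w$, let
$$f_\theta(d)=T+\sigma\varepsilon\Big(1-\frac{\langle\theta,\chi(d)\rangle}m\Big).$$
This function equals $T$ where $\chi(d)=\theta$, and
$$\|f_\theta\|_k^2\le2(T+\sigma\varepsilon)^2+2\sigma^2\varepsilon^2/w\le B^2.$$
Thus it is admissible. With $X_i=N^{-1}\sum_n\chi_i(d_n)\in[-1,1]$, the regret is
$$R_N=\frac{\sigma\varepsilon N}m\sum_{i=1}^m(1-\theta_iX_i).$$

Suppose that flipping one coordinate of $\theta$ always changes the law of the learner's history by at most $\frac12$ in KL divergence. By Pinsker's inequality, it then changes that law by at most $\frac12$ in total variation. Pairing sign vectors that differ in coordinate $i$ shows that the average over $\theta$ of $\mathbb E_\theta[\theta_iX_i]$ is at most $\frac12$. Hence
$$\max_\theta\mathbb E_\theta R_N\ge\sigma\varepsilon N/2.\tag{6}$$

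The normalized deviation $(f_\theta-T)/\sigma$ lies in $[0,2\varepsilon]$, and a flip changes it by at most $2\varepsilon/m$. We apply the chain rule for KL in each feedback model.

- *Sign-blind feedback.* By Lemma 2(a), the divergence is at most $128N\varepsilon^4/m^2$. Take $\varepsilon=\frac14\sqrt m\,N^{-1/4}$ and the largest block with $m\le N^{\alpha/2}$. Then (6) gives $\frac18\sigma\sqrt m\,N^{3/4}=\Omega(N^{(3+\alpha)/4})$.
- *Full feedback.* The divergence is at most $2N\varepsilon^2/m^2$. Take $\varepsilon=m/(2\sqrt N)$ and the largest block with $m\le N^{\alpha/(1+\alpha)}$. Then (6) gives $\frac14\sigma m\sqrt N=\Omega(N^{(1+3\alpha)/(2+2\alpha)})$.

In both cases $\varepsilon\le\frac12$ and $\varepsilon^2\le w$, which proves (ii). For (iii), use a single block of dimension $m$ with $w=1$ and the sign-blind choice of $\varepsilon$. ∎

### B.4 Proof of Theorem 3

Let $M=\lceil N^{1/(4\nu+1)}\rceil$, with $N$ large enough that $M\ge4$. Partition $[0,1]$ into equal cells $I_1,\dots,I_M$ with midpoints $c_1,\dots,c_M$.

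**Lower bound.** Let $\eta$ be a smooth probability density supported in $(-\frac12,\frac12)$. Let $s_i$ be the convolution of $\mathbf 1_{[-1,c_i]}$ with $M\eta(M\cdot)$. On $[0,1]$, the function $s_i$ is nonincreasing, equals $1$ to the left of $I_i$, and equals $0$ to its right. The Fourier description of the RKHS norm gives
$$\|s_i\|_k^2\le C\int\min\{1,\omega^{-2}\}\,|\hat\eta(\omega/M)|^2(1+\omega^2)^{\nu+1/2}\,d\omega\le C'M^{2\nu}.$$

Put $\varepsilon=c_0M^{-\nu}$ and $f_i=T+\sigma\varepsilon(2s_i-1)$. Since $B>T\|1\|_k$, each $f_i$ is admissible for a sufficiently small constant $c_0\le\frac12$. Each $f_i$ is nonincreasing, and it is safe everywhere for large $N$.

Run the learner on the reference function $f_0=T+\sigma\varepsilon$, and let $N_i$ count its doses in $I_i$. Some $i$ has $\mathbb E_0N_i\le N/M$. Outside $I_i$, the sign-blind observations have the same law under $f_0$ and $f_i$. By Lemma 2(a),
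$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\varepsilon^4N/M\le2c_0^4\le\tfrac18.$$
Pinsker's inequality gives $\mathbb E_iN_i\le N/M+N/4\le N/2$. Each dose outside $I_i$ costs $\sigma\varepsilon$, so
$$\mathbb E_iR_N\ge\sigma\varepsilon N/2=\Omega\big(N^{(3\nu+1)/(4\nu+1)}\big).$$

**Upper bound.** Let $n=\lceil N/M\rceil$, so that $\lceil\sqrt n\rceil=O(M^{2\nu})$. We first bound the information gain of $\lceil\sqrt n\rceil$ points in one closed cell.

Fix an integer $r>\nu$. Take $r$ equally spaced nodes $t_l$ in the cell, with Lagrange polynomials $L_l$. The error in interpolating $d\mapsto e^{\mathrm i\omega d}$ on the cell is at most $C\min\{1,|\omega/M|^r\}$. The spectral representation of $k$ therefore gives
$$\Big\|\phi(d)-\sum_lL_l(d)\phi(t_l)\Big\|^2\le C\int\min\{1,|\omega/M|^{2r}\}\,|\omega|^{-2\nu-1}d\omega=O(M^{-2\nu}).$$
Projecting onto the span of the $\phi(t_l)$ splits the Gram matrix into two positive semidefinite parts. One has rank at most $r$ and trace $O(\sqrt n)$, and the other has trace $O(1)$. So F-TACO on one cell with horizon $n$ has $\Gamma=O(\log N)$, which is at most $\sqrt n/2$ for large $N$.

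Starting with the first cell, run F-TACO with horizon $n$ and $\delta=N^{-2}$. If a run completes $n$ rounds, restart on the same cell. If it stops, move to the next cell. If no cell remains, dose arbitrarily.

There are at most $2M$ runs in $N$ rounds, and Theorem 1 holds for all of them with probability at least $1-2M/N^2$. On that event, a cell containing a target dose is never abandoned, and each run costs $O(n^{3/4}\sqrt{\log N}+\log^2N)$. The expected regret is thus
$$O\big(M^{1/4}N^{3/4}\sqrt{\log N}\big)=O\big(N^{(3\nu+1)/(4\nu+1)}\sqrt{\log N}\big).\qquad∎$$

### B.5 Proof of Theorem 4

Choose a smooth $f$ that increases on $[0,\frac13]$, decreases on $[\frac13,1]$, and satisfies
$$T=f(1)<f(0)<2T-T_{\min}<f(\tfrac13)<T_{\max}.$$
Every dose is safe for $f$.

Fix disjoint open intervals $J_1,J_2\subset(\frac12,1)$. Since $2T-f(\frac13)<T_{\min}$, there are smooth functions $h_1,h_2$ such that:

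- $h_i=2T-f$ on $[0,\frac13]$;
- $h_i<T_{\min}$ on $[\frac13,1]\setminus J_i$;
- $h_i=T$ somewhere in $J_i$.

For large $B$, all three functions are admissible, and dose $0$ is safe for each.

Let $\tau$ be the first round with a dose above $\frac13$. On $[0,\frac13]$, the three functions have the same absolute deviation from $T$. The learner's history up to and including the choice of $d_\tau$ therefore has the same law under all three. Safety under $h_i$ gives
$$\mathbb P_f(\tau\le N,\ d_\tau\notin J_i)\le\delta,\qquad i=1,2.$$
Since $J_1$ and $J_2$ are disjoint, $\mathbb P_f(\tau\le N)\le2\delta$. On the complementary event every dose lies in $[0,\frac13]$, so $R_N\ge(f(0)-T)N$. ∎
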